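\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dm}{\mathrm{DM}}
\newcommand{\va}{\mathrm{VA}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\pida}{\mathrm{PIDUA}}
\newcommand{\ber}{\mathrm{Ber}}
\newcommand{\Inst}{\mathcal I}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{result}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\title{\textbf{A Phase Transition for I.I.D.\ Prophet Inequalities\\
with Delayed and Uncertain Acceptance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
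\maketitle

\begin{abstract}
We study the model of Martinez, Garrido-Lucero, Grandi and P\'erez-Salazar in which a selected option is obtained only with a known probability, and each selection suspends the search for a random delay of mean $d$. For general independent values, the tight ratio against the prophet is $1/(d+2)$. We ask how far this improves for i.i.d.\ values, and find that the answer changes at $d=1$.

For every delay distribution with $d\ge1$, the ratio is exactly $1/(d+1)$. This guarantee holds for any number of options and any acceptance probabilities. For every delay distribution with $d<1$, we construct instances on which $1/(d+1)$ is out of reach.

When the options also share one acceptance probability, the worst-case ratio converges, as their number grows, to a constant $c(d)$ given by a generalization of Kertz's equation. Single-threshold algorithms attain this limit if and only if $d\ge1$. For $d\ge2$ and a common acceptance probability, a single threshold achieves $1/(d+1)$ for any number of options, even for non-identical independent values in random order.
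\medskip

\noindent{\small\textbf{Keywords}. Prophet Inequalities $\cdot$ I.I.D.\ Values $\cdot$ Uncertain Acceptance $\cdot$ Random Delay.}
\end{abstract}

\section{Introduction}

Consider a firm that fills one position by interviewing candidates one after another. After each interview it either makes an offer or lets the candidate go. An offer may be declined, and the candidates who come and go while it is pending are lost. The firm therefore pays for an offer in two ways. If the offer is accepted, it gives up every later candidate. If it is declined, it has given up those who passed in the meantime.

Martinez et al.~\cite{MGGP} formalized this situation as the \emph{prophet inequality with delayed and uncertain acceptance} ($\pida$). They proved that, when delays have mean $d$, an online decision-maker can secure a fraction $1/(d+2)$ of the expected value of a prophet who knows all values and all answers, and that this is tight. Their hard instance places one safe option in front of many valuable but unlikely ones, so it depends on the options being very different from each other.

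Candidates drawn from a single pool are better described by i.i.d.\ values. In the classical problem, this assumption raises the ratio from $1/2$ to the Hill--Kertz constant $\Gamma\approx0.745$~\cite{HK,Kertz,CFHOV}. For $\pida$, the i.i.d.\ case is left open in~\cite{MGGP}. The authors point out the upper bound $1/(d+1)$, and remark that it cannot be tight because it exceeds $\Gamma$ at $d=0$. This leaves three questions. \emph{Does the i.i.d.\ assumption help when there are delays? What connects $\Gamma$ to the bound $1/(d+1)$? Do simple algorithms suffice?}

\subsection{Contributions and Techniques}

Our first result shows that the bound $1/(d+1)$ fails to be tight only when delays are short.

\begin{result}{Phase transition (\Cref{thm:main})}
Fix any delay distribution of mean $d$. Over instances with i.i.d.\ values, the worst-case ratio of the decision-maker against the prophet equals $1/(d+1)$ if $d\ge1$. If $d<1$, it is at least $2/(d+3)$ and strictly less than $1/(d+1)$.
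\end{result}

The first case covers every distribution under which an answer takes at least one step. The algorithm selects each option with a probability proportional to the chance that the prophet would pick it if it were to accept. This caps the probability of being blocked at every step, whatever the shape of the delay distribution. Our second result identifies what replaces $1/(d+1)$ below the transition.

\begin{result}{The limiting ratio (\Cref{thm:limit})}
Fix any delay distribution of mean $d$. For $n$ options with i.i.d.\ values and a common acceptance probability, the worst-case ratio converges as $n\to\infty$ to the unique $c=c(d)\in(0,1)$ satisfying
\[
\sup_{\lambda>0}\int_0^1\frac{1+d\,z_\lambda(w)/\lambda}{1/c-\int_0^w z_\lambda}\,dw=1,
\qquad z_\lambda(w):=\min\{\lambda,-\ln(1-w)\}.
\]
\end{result}

Here $\lambda$ is the expected number of options that would accept. Without delay, the adversary sends $\lambda$ to infinity and Kertz's equation appears. With delay, a large $\lambda$ helps the decision-maker, who can then afford to select rarely. The adversary must balance the two effects, and for $d\ge1$ it does best by sending $\lambda$ to zero. We prove the upper bound with an explicit value distribution, and the lower bound with an algorithm whose error at each finite $n$ is explicit. For $0<d<1$, we determine the limit in $n$ but not the infimum over $n$.

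The same transition decides whether thresholds need to change over time.

\begin{result}{Single thresholds (\Cref{thm:single,thm:random})}
Suppose that the acceptance probability is common to all options. For i.i.d.\ values and $n\to\infty$, single-threshold algorithms attain $c(d)$ if and only if $d\ge1$. If $d\ge2$, a single threshold achieves $1/(d+1)$ for every $n$ and for arbitrary independent values in random order, and this is tight.
\end{result}

\subsection{Related Literature}

\noindent\textbf{Prophet inequalities.} The guarantee $1/2$ goes back to Krengel and Sucheston~\cite{KS}, and Samuel-Cahn~\cite{SC} obtained it with one threshold. For i.i.d.\ values, Hill and Kertz~\cite{HK} and Kertz~\cite{Kertz} found the barrier $\Gamma$, and Correa et al.~\cite{CFHOV} matched it by assigning a range of quantiles to each step. Our proof of \Cref{thm:limit} builds on this idea, and our hard instance generalizes the classical one (see~\cite{LPPSS}). Allaart~\cite{Allaart} studied Poisson arrivals of finite intensity without delay, including sharp bounds for single thresholds. Prescribing the selection probabilities in advance, as in \Cref{sec:main}, follows Alaei~\cite{Alaei}.
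\smallskip

\noindent\textbf{Arrival order.} In random order, the best single threshold achieves $1-1/e$~\cite{EHKS}, and no algorithm achieves $\Gamma$~\cite{CSZ}. Peng and Tang~\cite{PT} recently showed that $\Gamma$ is achievable when the order can be chosen. By \Cref{thm:random}, these gaps close when $d\ge2$ and the acceptance probability is common.
\smallskip

\noindent\textbf{Uncertain acceptance and delay.} The closest work is~\cite{MGGP}. To our knowledge, its bounds $1/(d+2)$ and $1/(d+1)$ were the best available for i.i.d.\ values with $d>0$. Declined offers without delay are studied in~\cite{PST}. Xu et al.~\cite{XKP} obtain the constants $1-1/e$ and, asymptotically, $\Gamma$ in an i.i.d.\ model where a selection may end the process. Selections also block later ones in models of reusable resources~\cite{FPCS} and of selection over time~\cite{APS,PV}. There, rewards accumulate and the benchmark has to respect the blocking too.

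\section{Model}\label{sec:model}

We recall the model of~\cite{MGGP} and introduce the algorithms that we use. We write $[n]:=\{1,\dots,n\}$ and $a^+:=\max\{a,0\}$.

\begin{definition}
A $\pida$ instance $\Inst$ consists of mutually independent random variables $X_i,A_i,D_i$, for $i\in[n]$. The value $X_i\ge0$ has finite mean, the acceptance $A_i$ is $\ber(p_i)$, and the delay $D_i$ is distributed as a fixed variable $D\in\{0,1,2,\dots\}$ of finite mean $d$. The instance has \textbf{i.i.d.\ values} if the $X_i$ share one distribution. It is \textbf{homogeneous} if, in addition, all $p_i$ equal the same $p$.
\end{definition}

\noindent\textbf{The agents.} The decision-maker knows the distributions and is \emph{free} at step $1$. When free at step $i$, she observes $X_i$. If she passes, she is free at step $i+1$. If she selects it and $A_i=1$, she \emph{succeeds}: she receives $X_i$ and stops. If she selects it and $A_i=0$, she is next free at step $i+D_i+1$. Her optimal value is $\dm(\Inst)=V_1$, where $V_i=0$ for $i>n$ and
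\begin{equation}\label{eq:dp}
V_i=\E\bigl[\max\{V_{i+1},\ p_iX_i+(1-p_i)\E[V_{i+D+1}]\}\bigr].
\end{equation}
The value-aware decision-maker plays the same game knowing all the $X_i$ from the start, and her optimal value is $\va(\Inst)$. The prophet obtains $\opt(\Inst):=\E[\max_iA_iX_i]$, which we assume positive. As in~\cite{MGGP}, we set $\gamma(\Inst):=\dm(\Inst)/\opt(\Inst)$ and $\beta(\Inst):=\va(\Inst)/\opt(\Inst)$, so that $\gamma(\Inst)\le\beta(\Inst)$.
\medskip

\noindent\textbf{Quantile algorithms.} For i.i.d.\ values with distribution function $F$, write $X_i=F^{-1}(1-W_i)$ with $W_i$ uniform on $[0,1]$. The decision-maker can generate $W_i$ from $X_i$ by breaking ties at random. Given $q_1,\dots,q_n\in[0,1]$, the \emph{quantile algorithm} selects option $i$ if it is free and $W_i\le q_i$. Let $a_i$ be the probability that it is free at step $i$, and let $y_i:=a_iq_i$ be the probability that it selects option $i$. It fails to be free only because of an earlier success or a pending rejection. These events are disjoint, so
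\begin{equation}\label{eq:flow}
a_i=1-\sum_{k<i}p_ky_k-\sum_{k<i}(1-p_k)\,y_k\,\PP(D\ge i-k).
\end{equation}
We compare it with the prophet by the usual stochastic dominance argument.

\begin{lemma}\label{lem:dom}
A quantile algorithm obtains at least $c\cdot\opt(\Inst)$ if, for all $u\in[0,1]$,
\begin{equation}\label{eq:dom}
\sum_{i=1}^np_ia_i\min\{q_i,u\}\ \ge\ c\Bigl(1-\prod_{i=1}^n(1-p_iu)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $t\ge0$, take $u=\PP(X_1>t)$. The left side is the probability that the algorithm receives more than $t$, and the right side is $c\,\PP(\max_iA_iX_i>t)$. Integrate over $t$.
\end{proof}

\section{Worst-Case Competitive Ratios for I.I.D.\ Values}\label{sec:main}

In this section, the number of options and the acceptance probabilities are arbitrary.

\begin{theorem}\label{thm:main}
Fix a delay distribution of mean $d$.
\begin{itemize}
\item[(i)] If $d\ge1$, every instance with i.i.d.\ values satisfies $\beta(\Inst)\ge\gamma(\Inst)\ge1/(d+1)$. The bound is tight for both ratios, even among homogeneous instances.
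\item[(ii)] If $d<1$, every instance with i.i.d.\ values satisfies $\gamma(\Inst)\ge2/(d+3)$, and some homogeneous instance satisfies $\gamma(\Inst)<1/(d+1)$.
\end{itemize}
\end{theorem}

To see why the transition occurs at $d=1$, suppose that the expected number $\lambda$ of accepting options is small, and aim for a ratio $c$. Two effects of order $\lambda$ compete.
\begin{itemize}
\item The decision-maker succeeds with probability about $c\lambda$, on average halfway through. This costs her a fraction $c\lambda/2$ of the steps.
\item The prophet uses only one accepting option, so the decision-maker can select at rate $c(1-\lambda/2)$ instead of $c$. The delays she avoids save her a fraction $dc\lambda/2$ of the steps.
\end{itemize}
The saving covers the cost exactly when $d\ge1$. We prove the guarantees in \Cref{sec:guarantee} and the tightness in \Cref{sec:tight}. The instances for part~(ii) are built in \Cref{sec:limit}.

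\subsection{Decision-maker versus Prophet}\label{sec:guarantee}

For $w\in[0,1]$, let $f(w):=\prod_k(1-p_kw)$ and $f_i(w):=\prod_{k\ne i}(1-p_kw)$. Define
\[
s:=1-f(1),\qquad \sigma_i:=\int_0^1f_i(w)\,dw,\qquad \pi_i:=p_i\sigma_i .
\]
Thus $\pi_i$ is the probability that the prophet picks option $i$, if it picks the accepting option of smallest $W_i$. Any product of factors $1-p_kw$ is convex on $[0,1]$, since its second derivative is a sum of non-negative terms.

\begin{lemma}\label{lem:sigma}
We have $\sum_i\pi_i=s$, and $(1-p_i)\sigma_i\le1-s/2$ for every $i$. Moreover, for every $C\subseteq[n]$,
\begin{equation}\label{eq:center}
\sum_{i,k\in C,\ i\le k}p_i\pi_k\ \ge\ \frac12\Bigl(\sum_{i\in C}p_i\Bigr)\Bigl(\sum_{k\in C}\pi_k\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\sum_ip_if_i=-f'$. For the second, $(1-p_i)f_i\le f$, and convexity gives $\int_0^1f\le(1+f(1))/2=1-s/2$.

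Twice the difference between the two sides of \eqref{eq:center} equals
\[
\sum_{i\in C}p_i\Bigl(p_i\sigma_i-\sum_{k\in C,\ k>i}p_k(\sigma_i-\sigma_k)\Bigr).
\]
With $f_{ik}(w):=\prod_{l\ne i,k}(1-p_lw)$, we have $f_i-f_k=(p_i-p_k)wf_{ik}\le p_iwf_{ik}$. Hence the inner sum is at most
\[
p_i\int_0^1w\sum_{k\ne i}p_kf_{ik}(w)\,dw=-p_i\int_0^1wf_i'(w)\,dw=p_i\bigl(\sigma_i-f_i(1)\bigr)\le p_i\sigma_i.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:guarantee}
Every instance with i.i.d.\ values satisfies $\gamma(\Inst)\ge c:=\min\{\frac1{d+1},\frac2{d+3}\}$.
\end{proposition}

\begin{proof}
We choose the quantiles so that $y_i=c\sigma_i$ for all $i$. Since $1/c=1+d+(1-d)^+/2$ and $s\le1$,
\[
\frac1c-d\Bigl(1-\frac s2\Bigr)=1+\frac{(1-d)^++ds}{2}\ge1+\frac s2.
\]
Suppose that $y_k=c\sigma_k$ for $k<i$. By \eqref{eq:flow}, \Cref{lem:sigma} and $\sum_{r\ge1}\PP(D\ge r)=d$,
\begin{equation}\label{eq:free}
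a_i\ge1-c\sum_{k<i}\pi_k-cd\Bigl(1-\frac s2\Bigr)\ge c\Bigl(1-\frac s2+\sum_{k\ge i}\pi_k\Bigr).
\end{equation}
In particular, $a_i\ge c((1-p_i)\sigma_i+\pi_i)=c\sigma_i>0$. So $q_i:=c\sigma_i/a_i$ is a valid quantile, and the induction continues.

It remains to verify \eqref{eq:dom}. Fix $u$, and define
\[
C:=\{i:q_i>u\},\qquad P:=\sum_{i\in C}p_i,\qquad \mu:=\sum_{i\notin C}\pi_i,\qquad \Phi(t):=t+uP\Bigl(1-\frac t2\Bigr).
\]
By \eqref{eq:free} and \eqref{eq:center}, the left side of \eqref{eq:dom} is at least
\[
c\mu+cu\sum_{i\in C}p_i\Bigl(1-\frac s2+\sum_{k\in C,\ k\ge i}\pi_k\Bigr)\ge c\mu+cuP\Bigl(1-\frac s2+\frac{s-\mu}2\Bigr)=c\,\Phi(\mu).
\]
We must show that $\Phi(\mu)\ge1-f(u)$. If $uP\ge2$, then $\Phi(\mu)\ge2$ and we are done. Otherwise $\Phi$ is increasing. Let
\[
h(w):=\prod_{k\notin C}(1-p_kw),\qquad \mu':=\sum_{i\notin C}p_i\int_0^uf_i\ \le\ \mu.
\]
As $\sum_{i\notin C}p_if_i\le-h'$, we have $\mu'\le1-h(u)$. For $i\in C$ we have $f_i\le h$, so the convexity of $h$ gives $\int_0^uf_i\le u(1+h(u))/2\le u(1-\mu'/2)$. Therefore
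\[
1-f(u)=\sum_{i=1}^np_i\int_0^uf_i\le\Phi(\mu')\le\Phi(\mu).\qedhere
\]
\end{proof}

\subsection{Tightness}\label{sec:tight}

The matching example is the one indicated in~\cite{MGGP}. Take $X_i\equiv1$ and $p_i=n^{-2}$, so that $\opt(\Inst)\sim1/n$ and $\va(\Inst)=\dm(\Inst)$. An algorithm earns $n^{-2}$ times its expected number of selections. If $D'_1,D'_2,\dots$ are the delays of its successive selections, a $j$-th selection requires $\sum_{k<j}(D'_k+1)<n$. By the elementary renewal theorem, the expected number of selections is at most $(1+o(1))n/(d+1)$. Together with \Cref{prop:guarantee}, this proves \Cref{thm:main}(i).

\section{Below the Transition}\label{sec:limit}

We now restrict attention to homogeneous instances. Let $\gamma_n(D)$ be the infimum of $\gamma(\Inst)$ over those with $n$ options and delays distributed as $D$. For $\lambda>0$, $c\in(0,1)$ and $w\in[0,1]$, define
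\[
z(w):=\min\{\lambda,-\ln(1-w)\},\qquad Z(w):=\int_0^wz,\qquad S(w):=1-cZ(w),\qquad \kappa:=\frac d\lambda,
\]
and let $s:=1-e^{-\lambda}$. Since $-\ln(1-w)$ is the quantile function of an exponential variable,
\begin{equation}\label{eq:exp}
\int_0^1\min\{z(w),\zeta\}\,dw=1-e^{-\zeta}\qquad\text{for }\zeta\in[0,\lambda].
\end{equation}
In particular, $Z(1)=s$. Finally, set
\begin{equation}\label{eq:T}
T_d(c,\lambda):=\int_0^1\frac{c\,(1+\kappa z(w))}{S(w)}\,dw=\int_0^1\frac{c\,dw}{S(w)}+\kappa\ln\frac1{1-cs}.
\end{equation}
Informally, $T_d(c,\lambda)$ is the fraction of the horizon needed to collect a $c$-fraction of the prophet's value. The last term in \eqref{eq:T} is the part spent waiting for answers.

\begin{lemma}\label{lem:c}
The equation $\sup_{\lambda>0}T_d(c,\lambda)=1$ has a unique solution $c(d)\in(0,1)$. It satisfies $c(0)=\Gamma$ and $c(d)\le\min\{\Gamma,1/(d+1)\}$. If $d<1$, then $c(d)<1/(d+1)$.
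\end{lemma}

\begin{proof}
Comparing integrands gives, for $c<c'$,
\begin{equation}\label{eq:scale}
\frac{c'}c\le\frac{T_d(c',\lambda)}{T_d(c,\lambda)}\le\frac{1/c-1}{1/c'-1}.
\end{equation}
So $\sup_\lambda T_d(c,\lambda)$ is continuous and strictly increasing in $c$. It is at most $(1+d)/(1/c-1)$, and hence tends to $0$ with $c$. Next, $T_d\ge T_0$, and as $\lambda\to\infty$,
\[
T_0(c,\lambda)\ \uparrow\ \int_0^1\frac{dy}{1/c-1+y-y\ln y}.
\]
By definition, $\Gamma$ is the value of $c$ for which this integral equals $1$~\cite{Kertz}. This gives existence, uniqueness and $c(d)\le c(0)=\Gamma$.

As $\lambda\to0$, we have $s=\lambda-\lambda^2/2+O(\lambda^3)$ and $0\le\lambda w-Z(w)\le\lambda-s$. Hence \eqref{eq:T} yields
\[
T_d(c,\lambda)=c(1+d)+\frac{c\lambda}2\bigl(c(1+d)-d\bigr)+O(\lambda^2).
\]
The constant term forces $c(d)\le1/(d+1)$. At $c=1/(d+1)$, the linear term is $c\lambda(1-d)/2$, which is positive for $d<1$.
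\end{proof}

\begin{theorem}\label{thm:limit}
For every delay distribution of mean $d$, we have $\lim_{n\to\infty}\gamma_n(D)=c(d)$. Moreover, for every $n$,
\[
\gamma_n(D)\ge(1-\varepsilon_n)\,c(d),\qquad\text{where }\ \varepsilon_n:=\frac3n\sum_{r=1}^n(r+1)\,\PP(D\ge r).
\]
\end{theorem}

Note that $\varepsilon_n\to0$ by dominated convergence. \Cref{thm:limit} and \Cref{lem:c} complete the proof of \Cref{thm:main}(ii). We can distinguish three regimes.
\begin{itemize}
\item For $d=0$, we have $\varepsilon_n=0$ and recover the results of~\cite{Kertz,CFHOV}.
\item For $0<d<1$, the limit is strictly below $1/(d+1)$. Numerically, $c(1/4)\approx0.69$ and $c(1/2)\approx0.63$. No proof relies on these two values.
\item For $d\ge1$, \Cref{thm:main}(i) shows that $c(d)=1/(d+1)$.
\end{itemize}

\subsection{The hard instances}

If $c'>c(d)$, then $T_d(c',\lambda)>1$ for some $\lambda$, and so $T_d(c,\lambda)=1$ for some $c<c'$. The upper bound in \Cref{thm:limit} therefore follows from the next result.

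\begin{proposition}\label{prop:hard}
If $T_d(c,\lambda)=1$, then $\limsup_n\gamma_n(D)\le c$.
\end{proposition}

\begin{proof}
\textbf{The instance.} The map $t(w):=\int_0^wc(1+\kappa z)/S$ is an increasing bijection of $[0,1]$. Define the non-decreasing function $g$ by $g(t(w)):=1/S(w)$, and let $v(t):=\int_t^1g$. Using $(1/S)'=cz/S^2$, we get
\begin{equation}\label{eq:xi}
\xi(w):=\frac\kappa{S(1)}+\int_w^1\frac c{S^2}=v(t(w))+\kappa\,g(t(w)).
\end{equation}
For $n>\lambda$, take $p:=\lambda/n$ and $X:=X^0+L$, where
\[
X^0:=\xi\bigl(1-e^{-\lambda U}\bigr),\qquad L:=\frac n\lambda\,\ber(1/n),
\]
and $U$ is uniform on $[0,1]$ and independent of $L$. Note that $np\,\E[L]=1$. We have
\[
1+\lambda\,\E\bigl[(X^0-\xi(w))^+\bigr]=\frac1{S(w)},
\]
because both sides equal $1$ at $w=0$ and have derivative $cz/S^2$. With \eqref{eq:xi}, this gives, for $t\in[0,1]$,
\begin{equation}\label{eq:surplus}
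p\,\E\bigl[(X-\theta)^+\bigr]\le\frac{g(t)}n\qquad\text{whenever }\theta\ge v(t)+\kappa g(t).
\end{equation}

\noindent\textbf{The decision-maker.} Fix $\delta>0$. Extend $g$ by $g(1)$ on $[1,1+\delta]$ and by $0$ afterwards, and let $\bar V_i:=\int_{i/n}^\infty g$. We show by backward induction that $V_i\le\bar V_i$ when $n$ is large. This is clear for $i>n$. For $i\le n$, put $t:=i/n$. The recursion \eqref{eq:dp} is monotone in the later values, so
\[
V_i\le\bar V_{i+1}+p\,\E\bigl[(X-\theta_i)^+\bigr],\qquad
\theta_i:=\bar V_{i+1}+\frac{1-p}p\,\E\bigl[\bar V_{i+1}-\bar V_{i+D+1}\bigr].
\]
For $n\ge2/\delta$, we have $\bar V_{i+1}\ge v(t)+\delta g(t)/2$ and $\bar V_{i+1}-\bar V_{i+D+1}\ge g(t)\min\{D/n,\delta/2\}$. Thus
\[
\theta_i\ge v(t)+g(t)\Bigl(\frac\delta2+\frac{1-p}\lambda\,\E\bigl[\min\{D,\delta n/2\}\bigr]\Bigr).
\]
The last factor does not depend on $i$ and tends to $\delta/2+\kappa$. For large $n$, \eqref{eq:surplus} then gives $V_i\le\bar V_{i+1}+g(t)/n\le\bar V_i$. Letting $\delta\to0$, we conclude that $\limsup_n\dm\le v(0)$.
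\medskip

\noindent\textbf{The prophet.} With probability $(1+o(1))\lambda/n$, some accepting option has $L_i>0$, and the prophet gets at least $n/\lambda$. Otherwise it gets $\max_iA_iX_i^0$. Since $X^0$ is bounded,
\begin{equation}\label{eq:prophet}
\opt\ge1+\E\bigl[\max_iA_iX_i^0\bigr]-o(1).
\end{equation}
For $\zeta\le\lambda$, the probability that no accepting option has $\lambda U_i\le\zeta$ tends to $e^{-\zeta}$. So the expectation in \eqref{eq:prophet} tends to
\[
\int_0^s\xi(w)\,dw=\frac{\kappa s}{S(1)}+\int_0^1\min\{w,s\}\,\frac{c}{S(w)^2}\,dw.
\]
Taking $\zeta=z(w)$ in \eqref{eq:exp} gives $\min\{w,s\}=Z(w)+(1-w)z(w)$. Integrating by parts,
\[
c\int_0^1\min\{w,s\}\frac c{S^2}=\int_0^1\frac{c(1-S)}{S^2}+c\int_0^1(1-w)\Bigl(\frac1S\Bigr)'=\int_0^1\frac c{S^2}-c.
\]
As $cs=1-S(1)$, it follows that $c\,(1+\int_0^s\xi)=\xi(0)-\kappa=v(0)$. Hence $\liminf_n\opt\ge v(0)/c$.
\end{proof}

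\subsection{The matching algorithm}

Consider a homogeneous instance. Both $\dm$ and $\opt$ are continuous in $p$, so we may assume that $p<1$. Set $\lambda:=-n\ln(1-p)$. For a quantile algorithm, let
\[
S_i:=1-p\sum_{k<i}y_k,\qquad B_i:=S_i-a_i=(1-p)\sum_{k<i}y_k\,\PP(D\ge i-k).
\]
These are the probabilities, at step $i$, of not having succeeded and of waiting for a rejection. We first bound the time lost to delays.

\begin{lemma}\label{lem:block}
If $S_{n+1}\ge1/4$, then $\displaystyle\frac1n\sum_{i=1}^n\frac{B_i}{S_{i+1}}\le\kappa\ln\frac1{S_{n+1}}+\varepsilon_n$.
\end{lemma}

\begin{proof}
We have $S_j-S_{j+1}=py_j\le pS_j$. So for $k<i$ we get $S_k-S_{i+1}\le(i-k+1)pS_k$, and thus $1/S_{i+1}\le1/S_k+4p(i-k+1)$. Therefore
\[
\sum_{i=1}^n\frac{B_i}{S_{i+1}}\le d\,\frac{1-p}p\sum_{k=1}^n\frac{py_k}{S_k}+4\sum_{k=1}^npy_k\sum_{r=1}^n(r+1)\,\PP(D\ge r).
\]
To conclude, use $(1-p)/p\le n/\lambda$, $\ py_k/S_k\le\ln(S_k/S_{k+1})$ and $\sum_kpy_k\le3/4$.
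\end{proof}

\begin{proposition}\label{prop:alg}
Every homogeneous instance with $n$ options satisfies $\gamma(\Inst)\ge(1-\varepsilon_n)c(d)$.
\end{proposition}

\begin{proof}
Assume that $\varepsilon_n<1$, and let $c:=(1-\varepsilon_n)c(d)\le3/4$. We construct points $0=w_0\le\dots\le w_n\le1$ and quantiles $q_i$ such that $S_{i+1}=S(w_i)$.

The first $i-1$ quantiles determine $a_i$ and $B_i$. If $a_i=0$, set $w_i:=w_{i-1}$ and $q_i:=0$. Otherwise, define
\[
\hat a_i(w):=a_i-c\bigl(Z(w)-Z(w_{i-1})\bigr)=S(w)-B_i,
\]
and let $w_i$ be the largest point of $[w_{i-1},1]$ such that $\hat a_i(w_i)>0$ and
\begin{equation}\label{eq:slice}
\int_{w_{i-1}}^{w_i}\frac{c\,dw}{\hat a_i(w)}\le\frac1n.
\end{equation}
Since $\hat a_i$ is Lipschitz, the integral diverges at a zero of $\hat a_i$. Hence $w_i$ exists, and \eqref{eq:slice} is an equality unless $w_i=1$. Set $q_i:=c\,(Z(w_i)-Z(w_{i-1}))/(pa_i)$, so that $S_{i+1}=S(w_i)$.
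\medskip

\noindent\textbf{What one step collects.} Fix $u\in[0,1]$. Let $\zeta:=-n\ln(1-pu)\le\lambda$ and $m(w):=c\int_{w_{i-1}}^w\min\{z,\zeta\}$. Then $m'\le c\zeta$ and $a_i-m\ge\hat a_i$, so \eqref{eq:slice} gives
\[
\ln\frac{a_i}{a_i-m(w_i)}=\int_{w_{i-1}}^{w_i}\frac{m'}{a_i-m}\le\frac\zeta n.
\]
This says that $m(w_i)\le pa_iu$. For $u=1$, it shows that $q_i\le1$. We also have $m(w_i)\le pa_iq_i$ by the definition of $q_i$. Summing over the steps,
\[
\sum_{i=1}^npa_i\min\{q_i,u\}\ge c\int_0^{w_n}\min\{z(w),\zeta\}\,dw.
\]
If $w_n=1$, the right side equals $c(1-(1-pu)^n)$ by \eqref{eq:exp}, and \Cref{lem:dom} finishes the proof.
\medskip

\noindent\textbf{There are enough steps.} Suppose that $w_n<1$. If $a_i>0$, then \eqref{eq:slice} is an equality. Using $1/\hat a_i=1/S+B_i/(S\hat a_i)$ and $S\ge S_{i+1}$ on $[w_{i-1},w_i]$, we obtain
\[
\frac1n\le\int_{w_{i-1}}^{w_i}\frac c{S}+\frac1n\cdot\frac{B_i}{S_{i+1}}.
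\]
This also holds if $a_i=0$, as then $B_i=S_{i+1}$. Summing over $i$ and applying \Cref{lem:block}, \eqref{eq:T} and \eqref{eq:scale},
\[
1\le\int_0^{w_n}\frac cS+\kappa\ln\frac1{S(w_n)}+\varepsilon_n<T_d(c,\lambda)+\varepsilon_n\le(1-\varepsilon_n)\,T_d(c(d),\lambda)+\varepsilon_n\le1,
\]
a contradiction.
\end{proof}

\Cref{prop:hard,prop:alg} together prove \Cref{thm:limit}.

\section{Single-Threshold Algorithms}\label{sec:single}

A \emph{single-threshold algorithm} fixes $\tau\ge0$ and a tie-breaking probability. An option is \emph{eligible} if its value exceeds $\tau$, or if it equals $\tau$ and an independent coin with that probability lands heads. Whenever the algorithm is free, it selects the current option if it is eligible. For i.i.d.\ values, this is a quantile algorithm with constant quantile.

Let $\gamma_n^{\mathrm{st}}(D)$ be defined as $\gamma_n(D)$, with the best single-threshold algorithm in place of $\dm$. With $s=1-e^{-\lambda}$, define
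\[
\rho_d(\lambda):=\frac1s\Bigl(1-\exp\Bigl(-\frac{\lambda s}{\lambda+ds}\Bigr)\Bigr),\qquad\rho(d):=\inf_{\lambda>0}\rho_d(\lambda).
\]

\begin{theorem}\label{thm:single}
For every delay distribution of mean $d$, we have $\lim_n\gamma_n^{\mathrm{st}}(D)=\rho(d)$. If $d\ge1$, then $\rho(d)=c(d)=1/(d+1)$. If $d<1$, then $\rho(d)<c(d)$.
\end{theorem}

We prove \Cref{thm:single} in Appendix~\ref{sec:missing}. For longer delays, we need neither a large $n$ nor identical distributions.

\begin{theorem}\label{thm:random}
Let $d\ge2$. Suppose that the options have arbitrary independent values and a common acceptance probability $p$, and arrive in uniformly random order. Then some single-threshold algorithm obtains at least $\opt/(d+1)$. For every delay distribution of mean $d$, this constant is the best possible, even among algorithms that choose the order.
\end{theorem}

\begin{proof}
The example of \Cref{sec:tight} is unaffected by the order, which gives tightness. For the guarantee, let $c:=1/(d+1)$ and $s:=1-(1-p)^n$, and let $G$ be the probability of success. As the threshold rises, with ties randomized, $G$ varies continuously and tends to $0$. So we can choose the threshold such that either $G=cs$, or $G<cs$ and all options are eligible.

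Let $\psi_j$ be the probability that the algorithm is free when option $j$ arrives. We claim that $\psi_j\ge c$. Order the other $n-1$ options at random and run the algorithm on them alone. Let $a'_i$, $y'_i$ and $G'=p\sum_iy'_i$ be its probabilities of being free, selecting and succeeding. Inserting $j$ in a uniformly random slot shows that $\psi_j=\frac1n\sum_{i=1}^na'_i$. Identity \eqref{eq:flow} holds for this run too, so
\[
\psi_j\ge1-G'-\frac{d(1-p)}{np}\,G'.
\]

Next we show that $G'\le G$. Couple the two runs by giving their $k$-th selections the same delay and the same acceptance, for every $k$. Inserting $j$ does not shorten the distance between any two other options. By induction on $k$, if the run without $j$ makes a $k$-th selection, then the full run makes its $k$-th selection at that option or an earlier one. So a success without $j$ implies a success with $j$.

\Cref{lem:sigma}, with $\sigma_i=s/(np)$, gives $(1-p)s/(np)\le1-s/2$. As $G'\le cs$,
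\[
\psi_j\ge1-cs-cd\Bigl(1-\frac s2\Bigr)=c+cs\Bigl(\frac d2-1\Bigr)\ge c.
\]
If all options were eligible, we would have $G=p\sum_j\psi_j\ge cnp\ge cs$. So $G=cs$ in any case. Since $X_j$ is independent of the algorithm being free when $j$ arrives, the expected payoff is
\[
\tau G+\sum_jp\,\psi_j\,\E[(X_j-\tau)^+]\ge c\Bigl(\tau s+\sum_jp\,\E[(X_j-\tau)^+]\Bigr)\ge c\cdot\opt.
\]
The last step uses $\max_jA_jX_j\le\tau\max_jA_j+\sum_jA_j(X_j-\tau)^+$.
\end{proof}

\section{Conclusions}

For $d\ge1$, i.i.d.\ values improve the ratio of~\cite{MGGP} from $1/(d+2)$ to exactly $1/(d+1)$. In this range, constant values are already a worst case, so not knowing the values adds nothing to the worst-case loss. For $d<1$ it does add to it. In long homogeneous instances the ratio is then $c(d)$, and attaining it requires more than one threshold.
\medskip

\noindent\textbf{Future work}. For $0<d<1$, our results place $\inf_n\gamma_n(D)$ between $2/(d+3)$ and $c(d)$. We expect it to equal $c(d)$, but have not proved this. We also do not know whether \Cref{thm:random} holds for $1\le d<2$. Finally, two ratios remain open for i.i.d.\ values: $\beta$ when $0<d<1$, and the ratio between the two decision-makers when $d>0$.

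\appendix
\section{Missing Proofs}\label{sec:missing}

\begin{proof}[Proof of \Cref{thm:single}]
We keep the notation $S_i$, $B_i$ and $\kappa$ of \Cref{sec:limit}. We also use the function
\[
\varphi(x):=\frac{x}{-\ln(1-x)}=\int_0^1(1-x)^t\,dt,
\]
which is concave and decreasing on $[0,1)$, with $\varphi(0)=1$.
\medskip

\noindent\textbf{Lower bound.} Assume that $\varepsilon_n<1$ and, by continuity, that $p<1$. Let $\lambda:=-n\ln(1-p)$, and use the quantile $q:=s/(np)\le1$. The success probability is $G:=1-S_{n+1}=\frac sn\sum_ia_i$, and
\[
\sum_ipa_i\min\{q,u\}=\frac Gs\min\{s,npu\}\ge\frac Gs\bigl(1-(1-pu)^n\bigr).
\]
By \Cref{lem:dom}, the ratio is at least $G/s$. If $G>3/4$, this exceeds $\rho(d)$, because $\rho_d(\lambda')\to1-1/e$ as $\lambda'\to\infty$. Otherwise, average the identity $1=a_i/S_i+B_i/S_i$ over $i$. Using $a_i/S_i\le\frac ns\ln(S_i/S_{i+1})$ and \Cref{lem:block},
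\[
1\le\Bigl(\frac1s+\kappa\Bigr)\ln\frac1{1-G}+\varepsilon_n.
\]
By the concavity of $x\mapsto1-e^{-x}$, we get $G/s\ge(1-\varepsilon_n)\rho_d(\lambda)\ge(1-\varepsilon_n)\rho(d)$.
\medskip

\noindent\textbf{Upper bound.} Fix $\lambda>0$. Take $p:=\lambda/n$ and $X:=b+L$, where $L$ is as in \Cref{prop:hard} and $b>0$ is chosen below. As in \eqref{eq:prophet}, $\opt\ge1+bs-o(1)$.

Consider a constant quantile $q\in(0,1]$, and let $H:=\sum_kpy_k/S_k$. Since $S_i\le S_k$ for $i>k$, and $y_k\le S_k$,
\[
n=\sum_{i=1}^n\frac{a_i+B_i}{S_i}\ge\frac H{pq}+(1-p)\sum_{k=1}^n\frac{y_k}{S_k}\sum_{r=1}^{n-k}\PP(D\ge r)
\ge\frac H{pq}+\frac{(1-p)dH}p-\sum_{j=0}^{n-1}\E[(D-j)^+].
\]
The last sum is $o(n)$, and $-\ln S_{n+1}\le H/(1-p)$. Hence, uniformly in $q$, the success probability $G_n(q)$ is at most $(1+o(1))G(q)$, where
\[
G(q):=1-\exp\Bigl(-\frac1{1/(\lambda q)+\kappa}\Bigr).
\]
As $\E[L]=1/\lambda$, the payoff is at most $p\sum_ia_i(bq+1/\lambda)=G_n(q)\,(b+1/(\lambda q))$. Moreover,
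\[
G(q)\Bigl(b+\frac1{\lambda q}\Bigr)=(b-\kappa)\,G(q)+\varphi(G(q)).
\]
Let $G^*:=G(s/\lambda)=s\rho_d(\lambda)$, and choose $b:=\kappa-\varphi'(G^*)>0$. By concavity, the right side is largest when $G(q)=G^*$, where it equals $G^*(b+1/s)=\rho_d(\lambda)(1+bs)$. Thus $\limsup_n\gamma_n^{\mathrm{st}}(D)\le\rho_d(\lambda)$ for every $\lambda$.
\medskip

\noindent\textbf{Comparison with $c(d)$.} For $c\in(0,1)$, the inequality $\rho_d(\lambda)\ge c$ is equivalent to
\[
T^{\mathrm{st}}(c,\lambda):=\Bigl(\frac1s+\kappa\Bigr)\ln\frac1{1-cs}\le1.
\]

Let $d\ge1$ and $c=1/(d+1)$. The function $\chi(x):=(1-\varphi(x))/x=1/x+1/\ln(1-x)$ is positive and non-decreasing, by the concavity of $\varphi$. Since $1/\lambda=1/s-\chi(s)$,
\[
\frac1s+\kappa=\frac{1+d}s-d\,\chi(s)\le\frac1{cs}-\chi(cs)=\frac1{-\ln(1-cs)}.
\]
So $\rho(d)\ge1/(d+1)$. Equality holds because $\rho_d(\lambda)\to1/(d+1)$ as $\lambda\to0$.

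Let $d<1$ and $c=c(d)$. Both $T_d(c,\cdot)$ and $T^{\mathrm{st}}(c,\cdot)$ extend continuously to $[0,\infty]$, and $T_d(c,0)=c(1+d)<1$ by \Cref{lem:c}. Hence $T_d(c,\lambda^*)=1$ for some $\lambda^*\in(0,\infty]$. At $\lambda^*$, the function $Z$ is convex and not linear, with $Z(0)=0$ and $Z(1)=s$. Therefore
\[
T^{\mathrm{st}}(c,\lambda^*)-T_d(c,\lambda^*)=\int_0^1\Bigl(\frac c{1-csw}-\frac c{1-cZ(w)}\Bigr)dw>0.
\]
By continuity, $T^{\mathrm{st}}(c,\lambda)>1$ for some finite $\lambda$, and so $\rho(d)<c(d)$.
\end{proof}

\end{document}
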